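# Re-Ranking Is Exponentially Easier than Scoring: The Complexity of pAp@k under the Weak Margin Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The weak margin condition says that one linear score function puts each user's best $k$ relevant items, or all of them if there are fewer, a margin $\gamma$ above every irrelevant item. It is the natural separability condition for pAp@k and precision@k, but no efficient learner is known under it. We show that the difficulty is governed by the *surplus* $r$, the largest number of relevant items a user has beyond $k$, and by whether the ranker may look at the whole list.

Surplus zero is a convex problem. At surplus one, with lists of three items, learning any accurate score function or pairwise comparator costs $2^{\Omega(1/\sqrt\gamma)}$, whatever its architecture. In contrast, we construct a convex, conditionally consistent surrogate that learns a list-dependent re-ranker at cost $2^{O(\log^2(1/\gamma))}$. For general surplus, the logarithm of this cost is $r^2$ up to logarithmic factors, and we prove that the quadratic dependence is optimal among all rankers. Both lower bounds are unconditional for statistical query algorithms, and hold for all algorithms if continuous LWE is exponentially hard.

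## 1. Introduction

A recommender system with $k$ slots does not need to rank every relevant item well. For a user with $n_+$ relevant items, it suffices to fill the first $\beta=\min(n_+,k)$ slots correctly. The pAp@k metric measures this, and it remains meaningful when $n_+$ varies across users. The matching separability assumption is the weak margin condition (Kar et al., 2015). It asks that some $\beta$ positives clear all the negatives, and it leaves the other positives unconstrained.

Hiranandani et al. (2020) gave four surrogates for pAp@k. Their three convex surrogates are consistent under stronger conditions. Their ramp surrogate is consistent under the weak margin, and it is convex when $n_+\le k$ but not in general. They note that they have no exact method to optimize it. This leaves a basic question open: if one linear score function is perfect for all users, can we efficiently learn to rank nearly as well?

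We answer this question in terms of the surplus $r=\max(n_+-\beta)$, where the maximum is over users. The surplus measures the distance from their convex case. Table 1 summarizes the answer. The usual practice of scoring each item and then sorting turns out to have an exponential computational price, although the ground truth is itself a linear score function.

Table 1: Statistical query cost of learning under the weak margin $\gamma$. List length, dimension and inverse accuracy are polynomial in $1/\gamma$.

| Surplus | Score functions and comparators | Arbitrary rankers |
|---|---|---|
| $r=0$ | polynomial (known) | polynomial (known) |
| $r=1$ | at least $2^{\Omega(1/\sqrt\gamma)}$ | at most $2^{O(\log^2(1/\gamma))}$ |
| $2\le r\le\gamma^{-1/8}$ | at least $2^{\Omega(1/\sqrt\gamma)}$ | between $2^{\Omega(r^2\log(1/\gamma))}$ and $2^{O(r^2\log r\,\log^2(1/\gamma))}$ |

Our contributions are as follows.

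- We construct a convex surrogate that upper bounds pAp@k and vanishes under the weak margin condition (Section 4).
- We give an algorithm that minimizes it, with online and generalization guarantees (Sections 5 and 6). It runs in quasi-polynomial time for every $k$ whenever the surplus is polylogarithmic.
- We prove that no learner of score functions or comparators can match this guarantee. In low dimension, exhaustive search over linear models is optimal for them, up to a constant in the exponent (Section 7.1).
- We prove that the exponent $r^2$ is necessary for all rankers (Section 7.2), and we extend both lower bounds to all algorithms under a lattice assumption (Section 7.3).

Complete proofs are in the appendix.

## 2. Related Work

The margin conditions we use come from Kar et al. (2015) and Hiranandani et al. (2020). Yang (2022) formulates pAp@k training as a bilevel optimization problem. We know of no earlier learner under the weak margin whose time is subexponential in $1/\gamma$, even for surplus one.

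Known limitations of score functions concern calibration under noisy labels (Duchi et al., 2010; Calauzènes et al., 2012) or trade-offs that scores cannot express (Singh et al., 2026). Preference-based rankers (Cohen et al., 1999; Ailon & Mohri, 2008) and context-dependent rankers (Ai et al., 2019; Pfannschmidt et al., 2019) are more expressive. Our separation is purely computational, since a perfect linear score function exists. Wikum et al. (2026) prove statistical query hardness of learning query encoders when the target is a ReLU network.

Technically, the closest work concerns intersections of halfspaces with a margin. An intersection of $r+1$ halfspaces can be encoded as a ranking problem with surplus $r$. For that special case, the exponent is linear in $r$ up to logarithms (Klivans & Servedio, 2008; Tiegel, 2024). Our quadratic lower bound therefore shows that ranking is harder. Patel & Vempala (2026) and Lu (2026) give bounds subexponential in the dimension. To our knowledge, polynomial time remains open even for two halfspaces with a margin.

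Beygelzimer et al. (2019) extend the Klivans–Servedio method to bandit multiclass learning. There, feedback sometimes confirms the true class, whereas our labels need never identify the top item. They also show that finding a *linear* classifier consistent with weak labels is NP-hard.

We borrow several tools. The polynomial in Appendix A.2 is that of Newman (1964), in the form used by Beigel et al. (1995) and Klivans & Servedio (2008). The averaged perceptron follows Blum et al. (1998), and the orthogonality argument follows Blum et al. (1994). Isolating thin slabs by quadratics, and hiding them with lattices, follows Klivans & Sherstov (2009) and Tiegel (2024). The surrogate, its decoding algorithm and the two list constructions are new.

## 3. Preliminaries and Background

Items are points of the unit ball of $\mathbb R^d$, and they may include user features. A *user* $U=(S_+,S_-)$ consists of disjoint sets of $n_+\ge1$ positives and $n_-\ge k$ negatives. Write $S=S_+\cup S_-$ and $\beta=\min(n_+,k)$. A *ranker* $\sigma$ maps each finite unlabeled set $S$ to an ordering $\sigma(S)$.

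**Definition 1. pAp@k risk** (Hiranandani et al., 2020):
$$\widehat R_{\rm pAp@k}(\sigma;U)=\frac1{\beta k}\sum_{i=1}^{\beta}\sum_{j=1}^k\mathbb 1\big[\text{the $i$-th positive of $\sigma(S)$ comes after its $j$-th negative}\big].$$
For a distribution $\mathcal D$ over users, $R(\sigma;\mathcal D)=\mathbb E_{U\sim\mathcal D}\widehat R_{\rm pAp@k}(\sigma;U)$.

This is the population form of their Micro-pAp@k. A user's risk lies in $[0,1]$, and it is zero exactly when the first $\beta$ items are positive. Such an ordering is also optimal for precision@k and binary NDCG@k. For $k=1$, the risk is one minus precision@1. Our results therefore apply to those metrics too.

**Definition 2. Weak margin and surplus:** $\mathcal D$ has *weak margin* $\gamma$ if there is a $w$ with $\|w\|\le1$ such that almost every user has a set $\widetilde S_+\subseteq S_+$ of size $\beta$ with
$$\min_{x\in\widetilde S_+}w^Tx-\max_{x\in S_-}w^Tx\ge\gamma .$$
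It has *surplus* $r$ if $n_+-\beta\le r$ almost surely, and *list length* $n$ if $|S|\le n$ almost surely.

When $r=0$, a perceptron on positive–negative differences solves the problem. We assume $r\ge1$ and $0<\gamma\le1/2$ throughout.

**Definition 3. Condorcet ranker:** $\sigma$ is *Condorcet* if it places $x$ first in $S$ whenever it places $x$ first in $\{x,y\}$ for every $y\in S\setminus\{x\}$.

Sorting by any function $f:\mathbb R^d\to\mathbb R$, with a fixed order for ties, is Condorcet. So is ranking by the number of wins, or by QuickSort, under any pairwise comparator, even an intransitive one.

### 3.1. Background: Learning Models

An *$\epsilon$-learner* is given $(\gamma,r,n,d,k)$ and independent users from any distribution with these parameters. With probability at least $2/3$, it returns a ranker of risk at most $\epsilon$. A *Condorcet $\epsilon$-learner* must return a Condorcet ranker. Running time counts arithmetic operations and includes evaluating the ranker on one list.

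A *statistical query* (SQ) learner (Kearns, 1998) does not see samples. It submits functions $\phi(U)\in[-1,1]$ and receives $\mathbb E_{\mathcal D}\phi$ up to an adversarial error within a chosen tolerance. It has *cost* $C$ if it makes at most $C$ queries, each with tolerance at least $1/C$.

## 4. A Convex Surrogate for the Weak Margin

The labels do not say which positives belong to $\widetilde S_+$. They do imply certain statements about maxima. We train a model that examines a small contradictory collection of such statements and rejects one of them.

### 4.1. The Referee Surrogate

Let $s=r+1$. A *challenge* in a set $T$ is an array $\kappa=(x_i,y_{ij})_{i,j\in[s]}$ of items of $T$, with repetitions allowed. We call $(x_1,\dots,x_s)$ its *leaders* and $(y_{i1},\dots,y_{is})$ its *$i$-th row*. A challenge carries $s+1$ claims about $w$:
$$\text{claim }0:\ \ \max_{i,j}w^Ty_{ij}\le\max_iw^Tx_i,\qquad\quad \text{claim }i\in[s]:\ \ \max_jw^Ty_{ij}\ge w^Tx_i+\gamma. \tag{1}$$
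They cannot all be true, because the claim for the best leader contradicts claim $0$.

For a user $U$, put $\rho=n_+-\beta+1\le s$. Call a tuple *rich* if it contains at least $\rho$ distinct positives. Every rich tuple meets $\widetilde S_+$. For a challenge $\kappa$ in $S$, we say that:

- $(\kappa,0)$ is *certified* if the leaders are rich and each $y_{ij}$ is a negative or a leader;
- $(\kappa,i)$, for $i\in[s]$, is *certified* if $x_i$ is negative and row $i$ is rich.

Let $\mathcal A(U)$ be the set of certified pairs. It can be computed from the labels, and every certified claim is true for the $w$ of Definition 2.

Set
$$\ell=\lceil\log_2(6/\gamma)\rceil,\qquad p=\lceil\log_9(2s(s+1))\rceil,\qquad\Delta=2p(\ell+1)s^2 .$$
Let $\xi(\kappa)$ be the concatenation of the number $1$ with all entries of $\kappa$, divided by $s+1$. Then $\|\xi(\kappa)\|\le1$. With $e_0,\dots,e_s$ the standard basis of $\mathbb R^{s+1}$, define
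$$\psi(\kappa,c)=\Big(\tfrac1{s+1}\mathbf 1-e_c\Big)\otimes\xi(\kappa)^{\otimes\Delta}.$$
We have $\|\psi(\kappa,c)\|\le1$ and $\sum_c\psi(\kappa,c)=0$. Hence, for every parameter $\theta$, the *referee*
$$J_\theta(\kappa)=\min\{c:\theta^T\psi(\kappa,c)\le0\}$$
is well defined. We read $J_\theta(\kappa)$ as the rejected claim. The surrogate penalizes the referee for coming close to rejecting a certified claim:
$$\widehat R^{\rm ref}_{\rm pAp@k}(\theta;U)=\max_{(\kappa,c)\in\mathcal A(U)}\big[1-\theta^T\psi(\kappa,c)\big]_+ . \tag{2}$$
It is convex in $\theta$.

### 4.2. From a Referee to a Ranking

The referee's decisions need not agree with any order on the items. Algorithm 1 nevertheless extracts a ranking from them. Unspecified choices are made lexicographically.

> **Algorithm 1.** The re-ranker $\sigma_\theta$
>
> **Input:** $\theta$, an unlabeled set $S$, and $k$.
>
> Arrange $S$ in lexicographic order. Repeat $\min(k,|S|)$ times:
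>
> 1. For a nonempty prefix $T$ of the remaining items, call $x\in T^s$ *stable in $T$* if $J_\theta(\kappa)\ne0$ for every challenge $\kappa$ in $T$ with leaders $x$. Take the longest prefix $T$ that has a stable tuple, and take such a tuple $x$. If there is none, output and remove the first remaining item, and skip steps 2 and 3.
> 2. Find $i\in[s]$ with this property: for every $y\in T^s$, some challenge $\kappa$ in $T$ with leaders $x$ and $i$-th row $y$ has $J_\theta(\kappa)=i$.
> 3. Output and remove $x_i$.
>
> Append the remaining items.

**Proposition 1.** *Step 2 always finds an index. If $\theta^T\psi(\kappa,c)>0$ for all $(\kappa,c)\in\mathcal A(U)$, then the first $\beta$ items of $\sigma_\theta(S)$ are positive. Consequently,*
$$\widehat R_{\rm pAp@k}(\sigma_\theta;U)\le\widehat R^{\rm ref}_{\rm pAp@k}(\theta;U)\quad\text{for every }\theta .$$

The next proposition gives conditional consistency. From now on, write
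$$\Lambda=r^2\log(2r)\log^2(r/\gamma).$$

**Proposition 2.** *For every $w$ with $\|w\|\le1$, there is a $\theta^*$ with*
$$\|\theta^*\|\le B:=2(s+1)\,2^{s^2}\big(9(s+1)/\gamma\big)^\Delta=2^{O(\Lambda)}$$
*such that $\widehat R^{\rm ref}_{\rm pAp@k}(\theta^*;U)=0$ for every user of surplus at most $r$ on which $w$ has weak margin $\gamma$.*

The bound does not depend on $n$, $k$ or $d$. The factor $r^2$ arises because $s^2$ comparisons, one between each $y_{ij}$ and its leader, suffice to find a false claim in (1).

## 5. A Perceptron Algorithm for pAp@k

> **Algorithm 2.** Training the referee
>
> Start with $\theta=0$. For each user $U$:
>
> 1. Output $\sigma_\theta(S)$ and observe the labels.
> 2. If some $(\kappa,c)\in\mathcal A(U)$ has $\theta^T\psi(\kappa,c)\le0$, take the first such pair and set $\theta\leftarrow\theta+\psi(\kappa,c)$.

The tensors never need to be formed, because
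$$\psi(\kappa,c)^T\psi(\kappa',c')=\Big(\mathbb 1[c=c']-\tfrac1{s+1}\Big)\big(\xi(\kappa)^T\xi(\kappa')\big)^\Delta. \tag{3}$$

**Theorem 1.** *Consider any sequence of users with surplus $r$ and list length $n$ on which one vector $w$ has weak margin $\gamma$. Algorithm 2 makes at most $B^2=2^{O(\Lambda)}$ updates, and it has zero pAp@k risk on every user that causes no update. Its time per user is $d\,n^{O(r^2)}2^{O(\Lambda)}$.*

## 6. Generalization

**Theorem 2.** *For every $k$, there is an $\epsilon$-learner for weak margin $\gamma$ and surplus $r$ that uses $2^{O(\Lambda)}/\epsilon$ users and runs in time $d\,n^{O(r^2)}2^{O(\Lambda)}/\epsilon$. If $d\le\gamma^{-2}$, there is also an SQ $\epsilon$-learner of cost $2^{O(\Lambda)}/\epsilon^2$.*

For constant surplus, the time is $\mathrm{poly}(n,d,1/\epsilon)\cdot2^{O(\log^2(1/\gamma))}$. The SQ version lets us compare upper and lower bounds within one model.

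## 7. Lower Bounds

We take $k=1$ in this section. Appendix C.3 extends the constructions to larger $k$. Both constructions turn a hidden residue into a ranking problem.

**Definition 4. Residue source:** Let $q\ge2$ and $L\ge1$ be integers, and let $K\ge qL$. A *$(q,L,K)$-source* is a distribution of pairs $(g,b)\in\mathbb R^m\times\{0,\dots,q-1\}$ with $\|g\|\le K$.

- It is *planted* if there is a $v$ with $\|v\|\le1$ such that, almost surely, $t=v^Tg$ lies within $1/4$ of an integer $\tau\in\{0,\dots,qL-1\}$ with $\tau\equiv b\pmod q$.
- It is *null* if $b$ is uniform and independent of $g$.

### 7.1. Score Functions and Comparators

The *path construction* maps $(g,b)$ to a user as follows. Define the items
$$x_j=\frac{2}{3K^2}\big(jg,\,-j^2/2\big),\qquad j=0,\dots,qL-1 .$$
Draw $j$ uniformly among the indices with $j\not\equiv b\pmod q$. The only negative is $x_j$. The positives are $x_{j-1}$ and $x_{j+1}$, where these exist.

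The true scores are proportional to $jt-j^2/2$. They peak at $\tau$, so every other item is beaten by a neighbor. On the other hand, a Condorcet ranker always has a peak somewhere on the path. To be correct on all these lists, it must put that peak in the hidden residue class.

**Proposition 3.** *The path construction has list length $3$, surplus $1$ and dimension $m+1$. For a planted source it has weak margin $1/(9K^2)$. For a null source, every Condorcet ranker has risk at least $1/(qL)$.*

**Theorem 3.** *Let $20\le m\le1/(12\sqrt\gamma)$. Every SQ Condorcet $\sqrt\gamma$-learner for weak margin $\gamma$, surplus $1$, list length $3$ and dimension $m+1$ has cost at least*
$$(\gamma m^2)^{-m/72}.$$
*For the largest allowed $m$, this is $2^{\Omega(1/\sqrt\gamma)}$.*

With the same parameters, Theorem 2 learns every distribution at cost $2^{O(\log^2(1/\gamma))}$. This is the separation in the title.

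Theorem 3 is also tight in low dimension. Testing every linear score function in a $\gamma/4$-net of the unit ball costs $(1/\gamma)^{O(m)}$. Hence, for $20\le m\le\gamma^{-1/3}$ and small $\gamma$, the SQ cost of learning a score function is $(1/\gamma)^{\Theta(m)}$.

### 7.2. Arbitrary Rankers

Given $r$, put
$$q=\lceil(r+2)/2\rceil,\qquad a=\lfloor(r+2)/2\rfloor,\qquad L=qa. \tag{4}$$
Then $r^2/4\le L\le9r^2/4$ and $q^2\le2L$.

The *window construction* splits $\{0,\dots,qL-1\}$ into the windows $W_i=\{iL,\dots,(i+1)L-1\}$, for $0\le i<q$. Each window has one coarse polynomial and $a$ narrow ones:
$$P_i(t)=\sum_{l=1}^i\big(t-lL+\tfrac12\big),\qquad Q_j(t)=P_i(t)+\tfrac5{16}-(t-j)^2\quad(j\in W_i,\ j\equiv i\bmod q).$$
A polynomial $c_0+c_1t+c_2t^2$ becomes the item $(c_0,\,c_1g,\,c_2\,g\otimes g,\,\iota)/(7K^2)$. Here $\iota\in[0,1]$ is a fixed tag that keeps the items distinct. The list contains all these items. Its positives are
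$$S_+=\{P_i:i\ne b\}\ \cup\ \{Q_j:j\in W_b,\ j\equiv b\bmod q\}.$$
The number of positives is $q+a-1$, whereas the number of periods of the hidden residue is the product $qa$. This is the source of the quadratic exponent.

**Proposition 4.** *The window construction has list length at most $(r+3)^2/4$, surplus $r$ and dimension $m^2+m+2$. For a planted source it has weak margin $1/(50K^2)$. For a null source, every ranker has risk at least $1/q$.*

**Theorem 4.** *There is an absolute constant $\gamma_0>0$ such that the following holds for $\gamma\le\gamma_0$ and $1\le r\le\gamma^{-1/8}$. Every SQ $\frac1{r+3}$-learner for weak margin $\gamma$, surplus $r$, list length at most $(r+3)^2/4$ and dimension at most $\gamma^{-2}$ has cost at least $\gamma^{-r^2/72}$.*

Theorems 2 and 4 determine the logarithm of the optimal cost up to a factor $O(\log(2r)\log(1/\gamma))$. In this range, quasi-polynomial SQ learning is possible if and only if the surplus is polylogarithmic in $1/\gamma$.

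### 7.3. Beyond Statistical Queries

In continuous LWE (Bruna et al., 2021), $u$ is a hidden uniformly random unit vector in $\mathbb R^N$. Each sample $(y,z)$ is given by
$$y\sim\mathcal N\big(0,\tfrac1{2\pi}I_N\big),\qquad z=\big(2\sqrt N\,u^Ty+e\big)\bmod1,\qquad e\sim\mathcal N\big(0,\tfrac1{2\pi N^4}\big).$$
The task is to distinguish such samples from samples in which $z$ is uniform on $[0,1)$ and independent of $y$.

**Assumption 1.** For some $c>0$ and all large $N$, achieving distinguishing advantage $1/2$ requires time $2^{cN}$.

Bruna et al. give a polynomial-time quantum reduction to this task from worst-case lattice problems with polynomial approximation factors. All known algorithms for those problems take exponential time.

**Theorem 5.** *Under Assumption 1, the following hold for all algorithms.*

*(a) A Condorcet $\sqrt\gamma$-learner for weak margin $\gamma$, surplus $1$, list length $3$ and dimension at most $1/\sqrt\gamma$ needs time $2^{\Omega(1/\sqrt\gamma)}$.*

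*(b) A $\frac1{r+3}$-learner for weak margin $r^{-7}$, surplus $r$, list length $O(r^2)$ and dimension $O(r^4)$ needs time $2^{\Omega(r^2)}$.*

With the parameters of part (b), Theorem 2 takes time $2^{O(r^2\log^3r)}$.

## 8. Conclusion

The case $n_+\le k$, in which the ramp surrogate is convex, is the limit of efficient score-based learning under the weak margin. One more relevant item makes every score function and comparator exponentially hard to learn. Re-rankers remain learnable through a convex surrogate, with an exponent that is quadratic in the surplus and optimal up to logarithms.

These are worst-case results for exactly separable data, and Algorithm 2 is not practical as it stands. The lower bounds concern accuracies $\sqrt\gamma$ and $1/(r+3)$. We have not determined the complexity at constant accuracy, or the exact power of $1/\gamma$ in the exponent for score functions in high dimension.

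## Appendix A. Proofs for Section 4

### A.1. Proof of Proposition 1

Suppose step 2 finds no index. Then for each $i$ there is a row $y^{(i)}\in T^s$ such that no challenge in $T$ with leaders $x$ and $i$-th row $y^{(i)}$ has $J_\theta=i$. Let $\kappa$ have leaders $x$ and rows $y^{(1)},\dots,y^{(s)}$. Then $J_\theta(\kappa)\notin[s]$. Stability gives $J_\theta(\kappa)\neq0$, a contradiction.

Now suppose $\theta^T\psi>0$ on $\mathcal A(U)$, so that the referee rejects no certified claim. Consider any of the first $\beta$ rounds. At most $\beta-1$ items have been removed, so at least $\rho$ positives remain. Let $T_0$ be the prefix ending at the $\rho$-th remaining positive. Let $y^*\in T_0^s$ list these $\rho$ positives, with repetitions if $\rho<s$.

The tuple $y^*$ is rich, and every other item of $T_0$ is negative. Thus claim $0$ is certified in every challenge in $T_0$ with leaders $y^*$, and $y^*$ is stable in $T_0$. Step 1 therefore selects a prefix $T\supseteq T_0$. In particular, $y^*\in T^s$.

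Suppose the selected item $x_i$ were negative. Claim $i$ would then be certified in every challenge with leaders $x$ and $i$-th row $y^*$. None of these challenges would have $J_\theta=i$, contrary to step 2. So $x_i$ is positive.

Finally, if the pAp@k risk is nonzero, some certified pair has $\theta^T\psi\le0$. The surrogate is then at least $1$. ∎

### A.2. Proof of Proposition 2

*A polynomial comparison.* Let $\eta=1/(2s(s+1))$ and
$$\Phi(u)=\prod_{l=0}^{\ell}(1+2^lu)^{2p}\ \ge 0 .$$
For every $u$, we have $\Phi(u)+\Phi(-u)\ge\Phi(|u|)\ge1$. For $u\ge0$, every factor satisfies $|1-2^lu|\le1+2^lu$. If $u\in[\gamma/6,1]$, then $l=\lceil\log_2(1/u)\rceil$ lies in $\{0,\dots,\ell\}$ and has $2^lu\in[1,2)$. For this factor, $|1-2^lu|\le(1+2^lu)/3$. Hence
$$\Phi(-u)\le9^{-p}\Phi(u)\le\eta\,\Phi(u)\qquad\text{for }u\in[\gamma/6,1]. \tag{5}$$

*A randomized referee.* For a challenge $\kappa$, put
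$$u_{ij}=\tfrac13\big(w^T(y_{ij}-x_i)-\gamma/2\big)\in[-1,1].$$
For a sign matrix $\omega\in\{\pm1\}^{s\times s}$, let $c(\omega)$ be the first $i$ whose row is entirely $-1$. Let $c(\omega)=0$ if there is no such row. Define
$$F_c(\kappa)=\sum_{\omega:\,c(\omega)=c}\ \prod_{i,j}\Phi(\omega_{ij}u_{ij}),\qquad Z(\kappa)=\sum_cF_c(\kappa)=\prod_{i,j}\big(\Phi(u_{ij})+\Phi(-u_{ij})\big)\ge1 .$$
Then $F_c/Z$ is the probability that $c(\omega)=c$ when the signs are independent and $\Pr[\omega_{ij}=\pm1]$ is proportional to $\Phi(\pm u_{ij})$.

Suppose claim $i\in[s]$ is true. Then $u_{ij}\ge\gamma/6$ for some $j$. The event $c(\omega)=i$ requires $\omega_{ij}=-1$, which has probability at most $\eta$ by (5).

Suppose claim $0$ is true, and let $i$ maximize $w^Tx_i$. Then $u_{ij}\le-\gamma/6$ for all $j$. The event $c(\omega)=0$ requires a $+1$ in row $i$, which has probability at most $s\eta$.

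In both cases, a true claim $c$ satisfies
$$F_c(\kappa)\le s\eta\,Z(\kappa)=\frac{Z(\kappa)}{2(s+1)}. \tag{6}$$

*The parameter.* Each factor $1\pm2^lu_{ij}$ is a linear form in $\xi(\kappa)$. Since $2^\ell\le12/\gamma$, its coefficient vector has norm at most
$$(s+1)\big(1+2^\ell(\gamma/6+\sqrt2/3)\big)\le9(s+1)/\gamma .$$
Each $\omega$ contributes a product of exactly $\Delta$ such forms. This product is the inner product of $\xi(\kappa)^{\otimes\Delta}$ with the tensor product of their coefficient vectors. So $F_c(\kappa)=f_c^T\xi(\kappa)^{\otimes\Delta}$, for tensors $f_c$ that do not depend on $\kappa$ and satisfy
$$\sum_c\|f_c\|\le2^{s^2}\big(9(s+1)/\gamma\big)^\Delta .$$

Let $\theta^*=2(s+1)\sum_ce_c\otimes f_c$. Then $\|\theta^*\|\le B$. By (6), every true claim has
$$\theta^{*T}\psi(\kappa,c)=2Z(\kappa)-2(s+1)F_c(\kappa)\ge Z(\kappa)\ge1. \tag{7}$$
Certified claims are true, so the surrogate vanishes. Finally, $\Delta=O(r^2\log(2r)\log(1/\gamma))$, which gives $\log B=O(\Lambda)$. ∎

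## Appendix B. Proofs for Sections 5 and 6

### B.1. Proof of Theorem 1

By (7), each update increases $\theta^{*T}\theta$ by at least $1$. It increases $\|\theta\|^2$ by at most $1$, because $\theta^T\psi\le0$ and $\|\psi\|\le1$. After $M$ updates, $M\le B\sqrt M$, so $M\le B^2$. Proposition 1 gives zero risk on users that cause no update.

Store $\theta$ as its list of updates and use (3). There are at most $n^{s+s^2}$ challenges in $S$, so all the values $\theta^T\psi(\kappa,c)$ can be tabulated in the stated time. Given this table, Algorithm 1 and the update take $n^{O(r^2)}$ further steps. ∎

### B.2. Proof of Theorem 2

Let $\pi(\theta)$ be the probability that a random user causes an update at $\theta$. By Proposition 1, $R(\sigma_\theta;\mathcal D)\le\pi(\theta)$.

*From samples.* Run Algorithm 2 until one parameter survives $\lceil\epsilon^{-1}\ln(3(B^2+1))\rceil$ consecutive users, and return its ranker. At most $B^2+1$ parameters occur. Conditional on the past, a parameter with $\pi(\theta)>\epsilon$ survives with probability at most $1/(3(B^2+1))$. A union bound gives success probability at least $2/3$. The resource bounds follow from Theorem 1.

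*From statistical queries.* Let $\mu(\theta)$ be the expected update vector, counted as zero when there is no update. Then
$$\|\mu(\theta)\|\le1,\qquad\theta^T\mu(\theta)\le0,\qquad\theta^{*T}\mu(\theta)\ge\pi(\theta).$$
Let $\delta=\epsilon^2/(200B^2)$, and let $D=(s+1)(1+(s+s^2)d)^\Delta$ be the dimension of $\psi$.

Start at $\theta_0=0$. In round $t$, query $\pi(\theta_t)$ with tolerance $\epsilon/4$. If the answer is at most $3\epsilon/4$, stop, since then $\pi(\theta_t)\le\epsilon$. Otherwise $\pi(\theta_t)\ge\epsilon/2$. In that case, query each coordinate of $\mu(\theta_t)$ with tolerance $\delta/\sqrt D$, and add the resulting estimate to $\theta_t$.

Each estimate is within $\delta$ of $\mu(\theta_t)$, so $\|\theta_t\|\le2t$. For $t\le100B^2/\epsilon^2$, this gives
$$\|\theta_{t+1}\|^2\le\|\theta_t\|^2+2\delta\|\theta_t\|+4\le\|\theta_t\|^2+6 .$$
Also, $\theta^{*T}\theta_t\ge t(\epsilon/2-B\delta)\ge t\epsilon/4$. Thus $t\epsilon/4\le B\sqrt{6t}$, and the procedure stops after at most $96B^2/\epsilon^2$ updates. Its cost is $O(DB^2/\epsilon^2)$. When $d\le\gamma^{-2}$, we have $D=2^{O(\Lambda)}$. ∎

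## Appendix C. The Two Constructions

### C.1. Proof of Proposition 3

Since $j\le K$ and $\|g\|\le K$, the items lie in the unit ball. Their last coordinates are distinct.

For a planted source, take $w=(v,1)/\sqrt2$. Then $w^Tx_j=\frac{\sqrt2}{3K^2}(jt-j^2/2)$. The drawn index $j$ differs from $\tau$, because $\tau\equiv b$. Its neighbor $j'$ in the direction of $\tau$ therefore exists, and
$$(j't-j'^2/2)-(jt-j^2/2)=|t-j|-\tfrac12\ge\tfrac14 .$$
The margin is at least $\sqrt2/(12K^2)\ge1/(9K^2)$.

For a null source, condition on $g$. By symmetry among the residues, $j$ is uniform on all $qL$ indices. Direct each edge $\{x_l,x_{l+1}\}$ of the path toward the item that $\sigma$ places first in that pair. An oriented finite path has a sink $x_{j^*}$, which wins against each of its neighbors. If $j=j^*$, a Condorcet ranker places the negative first. This happens with probability $1/(qL)$. ∎

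### C.2. Proof of Proposition 4

There are $q(a+1)\le(r+3)^2/4$ items, of which $q-1+a=r+1$ are positive. The coefficients satisfy
$$|c_0|\le q^2L/2+\tfrac5{16}+K^2\le2K^2,\qquad|c_1|\le q+2K\le3K,\qquad|c_2|\le1 .$$
Before scaling, each item has norm at most $2K^2+3K^2+K^2+1\le7K^2$.

For a planted source, take $w=(1,v,v\otimes v,0)/\sqrt3$. The score of an item is the value of its polynomial at $t$, divided by $7\sqrt3K^2$.

Let $\tau\in W_i$. The difference $P_l(t)-P_{l-1}(t)=t-lL+\frac12$ is at least $1/4$ for $l\le i$, and at most $-1/4$ for $l>i$. So $P_i(t)$ exceeds every other $P_l(t)$ by at least $1/4$. If $j\ne\tau$, then $(t-j)^2\ge9/16$. Hence $Q_j(t)$ is at least $1/4$ below the coarse polynomial of its own window, and so at least $1/4$ below $P_i(t)$. There are two cases.

- If $i\ne b$, then $\tau\not\equiv i\pmod q$, and there is no item $Q_\tau$. The positive item $P_i$ exceeds all others by at least $1/4$.
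- If $i=b$, then $Q_\tau$ exists and is positive. Since $(t-\tau)^2\le1/16$, it exceeds $P_i$, and hence all others, by at least $1/4$.

The margin is therefore at least $1/(28\sqrt3K^2)\ge1/(50K^2)$.

For a null source, the unlabeled list depends only on $g$, so the item ranked first is independent of $b$. Each $P_i$ is negative with probability $1/q$. Each $Q_j$ is negative with probability $1-1/q\ge1/q$. ∎

### C.3. Larger Values of $k$

Replace each item $x$ by $(x,0)$. For $k-1$ distinct values $\lambda\in[0.9,1]$, add a positive $(0,\lambda)$ and a negative $(0,-\lambda)$. The surplus is unchanged, and $(w/2,\sqrt3/2)$ has at least half the original margin.

In the window construction, the top $k$ items always include one that is not an added positive. In the path construction, if a score function ranks $x_j$ above its neighbors, then a negative enters the top $k$. A negative in the top $k$ costs at least $1/k^2$. Thus Proposition 4 holds for every $k$, as does Proposition 3 for score functions, with the null risk divided by $k^2$.

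## Appendix D. Proofs of the Lower Bounds

### D.1. A Statistical Query Lemma

**Lemma 1.** *Let $V\subset\mathbb Z^m$ be finite. Assume that any two of its vectors differ, in some coordinate, by a unit modulo $q$. Let $z$ be uniform on $\{0,\dots,q-1\}^m$, and generate a user from $(z,b)$ by a fixed randomized map. Write $\mathcal D_\nu$ for the resulting distribution when $b=\nu^Tz\bmod q$, and $\mathcal D_{\rm null}$ when $b$ is uniform and independent of $z$.*

*Suppose every ranker in a class $\mathcal H$ has risk at least $2\epsilon$ under $\mathcal D_{\rm null}$. Suppose also that, for each $\nu\in V$, an SQ algorithm of cost $C$ returns with probability at least $2/3$ a ranker in $\mathcal H$ whose risk under $\mathcal D_\nu$ is at most $\epsilon$. Then*
$$C^3\ge\frac{2|V|}{3q}-\frac1{\epsilon^2}.$$

*Proof.* Put $\chi_\nu(z,b)=q\,\mathbb 1[b\equiv\nu^Tz]-1$. Under the null law, $\mathbb E\chi_\nu^2=q-1$. For $\nu\ne\nu'$,
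$$\mathbb E\chi_\nu\chi_{\nu'}=q\Pr[(\nu-\nu')^Tz\equiv0]-1=0 .$$
Average a query $\phi$ over the randomness of the map, so that it becomes a function of $(z,b)$. Then $\mathbb E_\nu\phi-\mathbb E_{\rm null}\phi=\mathbb E_{\rm null}[\phi\chi_\nu]$. Bessel's inequality gives
$$\sum_{\nu\in V}\big(\mathbb E_\nu\phi-\mathbb E_{\rm null}\phi\big)^2\le q. \tag{8}$$

Let the oracle for $\mathcal D_\nu$ answer $\mathbb E_{\rm null}\phi$ whenever that answer is within tolerance. Fix the algorithm's coins, and consider the run in which all answers are the null expectations. By (8), the null answer to any one query is out of tolerance for at most $qC^2$ vectors $\nu$. So all but $qC^3$ vectors produce this same run and the same output.

If that output lies in $\mathcal H$ and succeeds for $\nu$, its risks under $\mathcal D_\nu$ and $\mathcal D_{\rm null}$ differ by at least $\epsilon$. Applying (8) to its loss function shows that this holds for at most $q/\epsilon^2$ vectors. Averaging over the coins gives $\frac23|V|\le qC^3+q/\epsilon^2$. ∎

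### D.2. Proof of Theorem 3

Let $q$ be the largest prime with $9m^2q^4\le1/\gamma$. It exists because $144m^2\le1/\gamma$. Take
$$V=\{0,\dots,q-1\}^m,\qquad g=q\sqrt m\,z,\qquad L=qm,\qquad K=q^2m .$$
For $\nu\in V$, the vector $v=\nu/(q\sqrt m)$ has norm at most $1$, and $v^Tg=\nu^Tz\in\{0,\dots,qL-1\}$. So each $\nu$ gives a planted source.

By Proposition 3, the path construction has margin at least $1/(9q^4m^2)\ge\gamma$. Under the null source, every Condorcet ranker has risk at least $2\epsilon$, where $\epsilon=1/(2q^2m)\ge\sqrt\gamma$. Lemma 1 gives
$$C^3\ge\tfrac23q^{m-1}-4q^4m^2\ge\tfrac13q^{m-1}\ge q^{m/2}.$$
Here we used $q^{m-5}\ge2^{m-5}\ge12m^2$ for $m\ge20$.

By Bertrand's postulate and the maximality of $q$, we have $9m^2(2q)^4>1/\gamma$. Hence $q^{12}\ge144q^4>1/(\gamma m^2)$. Therefore $C\ge q^{m/6}\ge(\gamma m^2)^{-m/72}$. ∎

### D.3. Proof of Theorem 4

Take $q$ and $L$ from (4), and let $m=\lfloor1/(100L^2\gamma)\rfloor$. Since $L\le\frac94\gamma^{-1/4}$, we have $m/L\ge\gamma^{-1/5}$ once $\gamma_0$ is small enough.

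Let $V$ consist of the vectors in $\{0,1\}^m$ with exactly $L$ ones. Then $|V|\ge(m/L)^L\ge\gamma^{-L/5}$. Take $g=\sqrt L\,z$ and $K=q\sqrt{Lm}\ge qL$. For $\nu\in V$, the unit vector $v=\nu/\sqrt L$ has $v^Tg=\nu^Tz\in\{0,\dots,qL-1\}$. So each $\nu$ gives a planted source.

By Proposition 4, the window construction has margin at least
$$\frac1{50q^2Lm}\ge\frac1{100L^2m}\ge\gamma,$$
and dimension $m^2+m+2\le\gamma^{-2}$. Apply Lemma 1 to the class of all rankers, with $\epsilon=1/(2q)\ge1/(r+3)$. We may assume $\gamma^{-1/30}\ge100$. Since $q\le L$,
$$C^3\ge\frac{2\cdot100^L}{3q}\,\gamma^{-L/6}-4q^2\ge\gamma^{-L/6}.$$
Thus $C\ge\gamma^{-L/18}\ge\gamma^{-r^2/72}$. ∎

### D.4. Proof of Theorem 5

*The source.* Let $2\le q\le N$, $L\ge2N+2$ and $K=2qL$. Given a sample $(y,z)$, draw $b$ uniformly and set
$$z'=(z-b/q)\bmod1,\qquad g=\sqrt2\,q\,\big(2\sqrt N\,y,\ N+1-z'\big).$$
If $\|y\|>\sqrt N$, set $g=0$ instead. In all cases, $\|g\|\le\sqrt{10}\,q(N+1)\le K$.

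If $z$ is uniform and independent of $y$, then $b$ is independent of $(y,z')$. The source is then null.

For continuous LWE samples, let $v=(u,1)/\sqrt2$, and consider the event
$$\|y\|\le\sqrt N,\qquad|u^Ty|\le\sqrt N/2,\qquad|e|\le1/(4q).$$
By Gaussian Chernoff bounds, it fails with probability at most
$$\big(\sqrt2\exp(-\pi/2)\big)^N+2\exp(-\pi N/4)+2\exp(-\pi N^2/16).$$
This is at most $2^{-N}$ for large $N$. On the event,
$$t=v^Tg=q\big(2\sqrt N\,u^Ty+N+1-z'\big)\in[0,q(2N+1)].$$
Moreover, $\tau=t+qe$ is an integer congruent to $b$ modulo $q$. It satisfies $|t-\tau|\le1/4$, and so lies in $\{0,\dots,qL-1\}$. Thus, for each $u$, the source is within total variation distance $2^{-N}$ of a planted source.

*The parameters.* For part (a), use the path construction with
$$q=2,\qquad L=\lfloor1/(12\sqrt\gamma)\rfloor,\qquad N=\lfloor L/2\rfloor-1 .$$
Its margin is at least $1/(144L^2)\ge\gamma$, and its dimension is $N+2\le1/\sqrt\gamma$. Its null risk is at least $1/(2L)\ge2\epsilon$, where $\epsilon=\sqrt\gamma$.

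For part (b), use the window construction with $q$ and $L$ from (4), and $N=\lfloor L/2\rfloor-1$. For large $r$, we have $q\le N$, and the margin is at least $1/(200q^2L^2)\ge r^{-7}$. The dimension is $O(r^4)$. The null risk is at least $1/q\ge2\epsilon$, where $\epsilon=1/(r+3)$.

*The distinguisher.* Suppose the learner has running time $T\le2^{N/2}$, since otherwise the bound already holds. Run it on users built from the samples. Cut off training, and each evaluation, after $T$ steps, using the lexicographic order as a default.

In part (a), also modify the returned ranker so that an item that wins all its pairs is moved to the front. This leaves a Condorcet ranker unchanged and makes any ranker Condorcet. On three-item lists it needs only a constant number of evaluations.

Estimate the ranker's risk on $O(1/\epsilon^2)$ fresh users, with error below $\epsilon/2$ except with probability $0.01$. Accept if the estimate is at most $3\epsilon/2$.

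In the null case, the risk is at least $2\epsilon$, so the acceptance probability is at most $0.01$. In the continuous LWE case, it is at least
$$\tfrac23-0.01-\big(T+O(\epsilon^{-2})\big)2^{-N}.$$
The advantage exceeds $1/2$ for large $N$, and the total time is $T\cdot\mathrm{poly}(N)$. Assumption 1 therefore forces $T=2^{\Omega(N)}$. Finally, $N=\Theta(1/\sqrt\gamma)$ in part (a), and $N=\Theta(r^2)$ in part (b). ∎
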